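# A short proof of the characterization of independent increments for group sequential tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard stopping boundaries for group sequential trials are derived for statistics with independent increments. Tsiatis and Davidian determined exactly which sequential linear combinations of a given set of statistics have this property. Their proof treats the two implications separately, using an identity for generalized inverses and an induction. We prove both at once, with neither device. One side of the equivalence says that the increment still to come is uncorrelated with the original statistics observed so far. The other says that it is uncorrelated with the linear combinations formed so far. These are the same condition, because an invertible matrix takes one set of variables to the other.

## 1 Introduction

A clinical trial that may be stopped early is analyzed several times, and its stopping boundaries must account for the dependence among the analyses. The familiar procedures [1–3] do so for statistics with independent increments, for which the boundaries can be found by recursive one-dimensional integration. Kim and Tsiatis [4] review the subject.

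Scharfstein et al. [5] and Jennison and Turnbull [6] established the property for efficient estimators of a fixed parameter. It can fail for Gehan's Wilcoxon statistic [7], for restricted mean survival time with a changing horizon [8], and for pairwise comparisons under continuing follow-up [9]. Van Lancker et al. [10] restored it for possibly inefficient estimators of a common parameter, by subtracting from each estimator its projection on its differences from the earlier ones. Tsiatis and Davidian [11, Theorem 1] then characterized all nontrivial sequential linear combinations that have the property. Theirs is the only earlier proof of the full characterization that we know of.

In this article, we give a simpler proof of that theorem. It uses only the bilinearity of covariance and the invertibility of a triangular matrix with nonzero diagonal. Viewing such sequences through orthogonality to the past is classical, and underlies Doob's martingales in the wide sense [12]. Van Lancker et al. also argue by orthogonality, in what amounts to one implication of the theorem in a special case. Section 2 contains the statement and the complete proof. Section 3 shows that an equation from the proof also shortens the calculations needed to apply the theorem, and Section 4 gives two small examples.

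## 2 Statistical framework and main result

We keep the notation of [11]. A random vector $Y=(Y_1,\ldots,Y_K)^T$ is said to have *independent increments* when

$$
\operatorname{cov}(Y_j,Y_k)=\operatorname{var}(Y_j),\qquad 1\le j\le k\le K.
$$

This is a condition on second moments, and normality is not assumed.

Suppose that $X_k$ is the statistic available at the $k$th of $K$ analyses, and that $X=(X_1,\ldots,X_K)^T$ has covariance matrix $\mathcal V$ of full rank. The covariance matrix $\Sigma_k$ of $(X_1,\ldots,X_k)^T$ is then positive definite, so we may define the $(K\times K)$ matrices

$$
\mathcal V_k=\begin{pmatrix}\Sigma_k&0\\0&0\end{pmatrix},\qquad
\mathcal V_k^-=\begin{pmatrix}\Sigma_k^{-1}&0\\0&0\end{pmatrix}.
$$

For $b\in\mathbb R^K$, write $\underline b_k=(b_1,\ldots,b_k,0,\ldots,0)^T$. Constant vectors $a_k=(a_{k1},\ldots,a_{kk},0,\ldots,0)^T$ define the *sequential linear combinations*

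$$
Y_k=a_k^TX=a_{k1}X_1+\cdots+a_{kk}X_k,\qquad k=1,\ldots,K, \tag{1}
$$

which are called *nontrivial* if every $a_{kk}$ is nonzero.

**Theorem 1** (Tsiatis and Davidian). *Let $\mathcal V$ have full rank, and let the combinations (1) be nontrivial. Then $Y$ has independent increments if and only if, for some $b\in\mathbb R^K$,*

$$
a_k=\mathcal V_k^-\,\underline b_k,\qquad k=1,\ldots,K. \tag{2}
$$

**Proof.** By the definition of $\mathcal V_k^-$, condition (2) means that $\Sigma_k(a_{k1},\ldots,a_{kk})^T=(b_1,\ldots,b_k)^T$ for every $k$. Row by row, this reads

$$
\operatorname{cov}(X_j,Y_k)=b_j,\qquad 1\le j\le k\le K. \tag{3}
$$

Thus a suitable $b$ exists exactly when, for each $j$, $\operatorname{cov}(X_j,Y_k)$ is the same for all $k\ge j$; that is, when

$$
\operatorname{cov}(X_j,\,Y_K-Y_k)=0,\qquad 1\le j\le k\le K. \tag{4}
$$

Likewise, $Y$ has independent increments exactly when, for each $j$, $\operatorname{cov}(Y_j,Y_k)$ is the same for all $k\ge j$; that is, when

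$$
\operatorname{cov}(Y_j,\,Y_K-Y_k)=0,\qquad 1\le j\le k\le K. \tag{5}
$$

Fix $k$. By (1), the vector of $k$ covariances in (5) is obtained from that in (4) on multiplying by the triangular matrix $(a_{j\ell})_{j,\ell\le k}$, whose determinant is $a_{11}\cdots a_{kk}\ne0$. Hence one vector vanishes if and only if the other does. ∎

## 3 Implementation

### 3.1 Choice of linear combination

Equation (3) identifies the vector in the theorem: $b$ is unique, and $b_j=\operatorname{cov}(X_j,Y_K)$. In the other direction, the passage from (4) to (5) does not need a nonzero determinant. Every $b\in\mathbb R^K$ therefore yields independent increments through (2), whether or not the resulting combinations are nontrivial.

The optimal choice of $b$ found in [11] can also be read from (3). Suppose that $X$ has mean zero under the null hypothesis and mean $\mu$ under an alternative, with covariance matrix $\mathcal V$ under both. This is the usual form of the limiting distribution under local alternatives. Define $Y$ by (2) with $b=\mu$, and let $U=c_1X_1+\cdots+c_kX_k$ be any nonzero combination available at the $k$th analysis. Under the alternative, (3) gives

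$$
E(U)=\sum_{j\le k}c_j\mu_j=\operatorname{cov}(U,Y_k).
$$

By the Cauchy–Schwarz inequality,

$$
E(U)\big/\{\operatorname{var}(U)\}^{1/2}\le\{\operatorname{var}(Y_k)\}^{1/2}.
$$

Provided that $\underline\mu_k\neq0$, equality holds at $U=Y_k$, so $Y_k$ has the largest noncentrality parameter among these combinations.

### 3.2 Considerations for efficient tests

For a given $b$, (3) determines the sequential linear combinations uniquely. A candidate for $Y$ can therefore be verified without inverting a matrix. This recovers the two facts about efficient procedures in [11, Section 3.2].

Efficient score statistics satisfy $\operatorname{cov}(X_j,X_k)=\operatorname{var}(X_j)$ for $j\le k$, with $\mu_j=\gamma\operatorname{var}(X_j)$ for a constant $\gamma$. Then $Y_k=\gamma X_k$ satisfies (3) with $b=\mu$.

Efficient estimators of a common parameter satisfy $\operatorname{cov}(X_j,X_k)=\operatorname{var}(X_k)$ for $j\le k$, with $\mu_j=\tau$ for a constant $\tau$. Then $Y_k=\tau X_k/\operatorname{var}(X_k)$ satisfies (3) with $b=\mu$. In both cases, the optimal combinations merely rescale the original statistics.

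## 4 Examples

### 4.1 Two analyses

When $K=2$, the equivalence of (4) and (5) reduces to the identity

$$
\operatorname{cov}(Y_1,Y_2-Y_1)=a_{11}\operatorname{cov}(X_1,Y_2-Y_1).
$$

If $X_1$ and $X_2$ have unit variances and correlation $\rho\in(-1,1)$, the solution of (3) is

$$
Y_1=b_1X_1,\qquad Y_2=Y_1+\frac{b_2-\rho b_1}{1-\rho^2}\,(X_2-\rho X_1).
$$

The increment is a multiple of the residual from the regression of $X_2$ on $X_1$.

### 4.2 A trivial combination

With the same $X$, take $Y_1=0$ and $Y_2=X_1+X_2$, so that $a_{11}=0$. Then $Y$ has independent increments. However, (3) would require both $b_1=0$ and $b_1=1+\rho$, which is impossible. Nontriviality therefore cannot be dropped from the "only if" part of Theorem 1.

## 5 Discussion

The covariances in (3) appear in the original proof [11] as the entries of the vectors $q_k=\mathcal V_ka_k$. That proof uses the identity $\mathcal V_j^-\mathcal V\mathcal V_k^-=\mathcal V_j^-$, $j\le k$, first to verify sufficiency and then to express independent increments as $a_j^Tq_k=a_j^Tq_j$. For fixed $k$, each of these equations involves a different $q_j$. The earlier vectors are accordingly identified by induction, after which the entries of $q_k$ are found one at a time by forward substitution.

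The simplification comes from comparing analysis $k$ with the final analysis rather than with analysis $j$. The same variable $Y_K-Y_k$ then occurs in all $k$ equations, so they form a homogeneous system that does not have to be solved and requires no conclusion about earlier analyses. Every step is reversible, so sufficiency needs no separate argument.

The proof also shows where each hypothesis is used. Nontriviality is needed only to pass from (5) to (4), and full rank only to write (3) in the form (2). For an arbitrary covariance matrix $\mathcal V$, singular or not, nontrivial sequential linear combinations therefore have independent increments if and only if there is a vector $b$ with $\mathcal V_ka_k=\underline b_k$ for all $k$.
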